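\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Posterior Contraction with Sparsely Permuted Data: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When responses and covariates come from separately collected files, a few of them may be paired wrongly. Chakraborty and Datta proposed a fractional posterior for linear regression with such data, and stated a contraction inequality that they derived from a prior mass estimate and a general theorem on fractional posteriors. We prove this inequality directly, with the same rate and constants. Permuting the rows of the design does not change the Hessian of the log posterior. This gives a pointwise bound on the posterior density, which we average over the noise and integrate. The proof uses only the Gaussian integral and Markov's inequality, applies to every design matrix, and yields an exponentially small failure probability. The original statements put no restriction on the dimension or the norm of the true coefficient vector, and in that generality they are false. We therefore work under one explicit condition. It holds for every fixed coefficient vector once the sample is large, it follows from the original prior mass estimate whenever that estimate is true, and it cannot be relaxed by more than a numerical factor.
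\end{abstract}

\section{Introduction}
Two files describing the same individuals often have to be merged without a common identifier. The merge is then rarely perfect, and some responses end up attached to the covariates of another individual. If at most $k$ of the $n$ records are affected, a natural regression model for the merged file is
\[
\mathbf y=\Pi X\beta+\boldsymbol\epsilon .
\]
Here $X$ is an $n\times d$ design matrix, $\boldsymbol\epsilon$ is Gaussian noise, and $\Pi$ is an unknown permutation matrix that moves at most $k$ indices.

Chakraborty and Datta \cite{CD} infer $(\Pi,\beta)$ from a fractional posterior, in which the likelihood is raised to a power $\alpha\in(0,1)$. Their main guarantee is that this posterior contracts in R\'enyi divergence, at a rate of order $k\log n/(\alpha n)$ per observation. It is presented in two parts: a lower bound on the prior mass of a neighbourhood of the truth \cite[Theorem 2]{CD}, and the contraction inequality deduced from it \cite[Corollary 1]{CD}. In this article we show that contraction can be proved in three short steps, without reference to prior mass. We first describe the earlier work on which we draw.

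\subsection{Related works}
The limits of permutation recovery in linear regression were studied in \cite{PWC}, and the sparse version of the problem in \cite{SB}. Finite-sample tests and confidence sets for it were recently constructed in \cite{OI}. These works are frequentist, and we know of no derivation of the contraction inequality other than that of \cite{CD}.

That derivation rests on the theorem of Bhattacharya, Pati and Yang \cite{BPY}, which continues \cite{WH,Zhang}. Written out in full, the route has four stages. One estimates the prior mass of a Euclidean neighbourhood, places it inside a Kullback--Leibler neighbourhood, deduces a lower bound on the normalizing constant outside an exceptional event, and bounds the numerator of the posterior outside another.

Our argument combines two known ideas. The first is to bound the normalizing constant, for every data set, by the Gaussian integral over a single submodel. Martin, Mess and Walker \cite[Lemma 1]{MMW} do this for sparse regression with a fractional likelihood and a prior centred at the data. The second is to bound a posterior probability by a fractional power of the posterior odds. This is a form of the Bhattacharyya bound of coding theory \cite{SS}, and Belitser and Nurushev \cite{BN} use it for the weights of discrete structures. A related Hellinger affinity argument for countable models appears in \cite[Section 2]{Birge}. What we add is the observation that, in the present model, the first idea lets us apply the second to the \emph{joint density} of $(\Pi,\beta)$. The discrete and the continuous parameter are then handled together.

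The form of the resulting rate is also familiar. Rates equal to a dimension plus the logarithm of a number of structures were obtained for other priors in \cite{GVZ,BN}. The extra factor $\log n$ that prior mass arguments attach to the dimension can also be removed by localizing the prior \cite{Catoni,KA}.

\subsection{Our contributions}
Theorem~\ref{thm:tail} is a posterior tail bound that holds with no condition on the design or on the true coefficients. Corollary~\ref{cor:main} turns it into the contraction inequality of \cite{CD}. These two proofs make up the whole argument, and they invoke no result from the contraction literature.

The rest of the article shows that nothing provable by the original route has been lost. Corollary~\ref{cor:main} carries a hypothesis, \eqref{eq:H}, that is absent from \cite{CD}. We show that the prior mass inequality of \cite{CD} implies this hypothesis, and we determine when that inequality is itself true (Corollary~\ref{cor:mass}). We also show that the contraction inequality becomes false if the hypothesis is relaxed by a factor of $400$ (Theorem~\ref{thm:sharp}). The spike-and-slab relaxation, which \cite{CD} considers as a secondary model, is not treated here.

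\section{Proposed methodology}
For $1\le k\le n$, let $\mathcal P_{n,k}$ be the set of $n\times n$ permutation matrices that move at most $k$ indices. Each of them is obtained by choosing $k$ indices and permuting them, so
\begin{equation}\label{eq:N}
N:=|\mathcal P_{n,k}|\le\binom nk k!\le n^k .
\end{equation}
On $\mathcal P_{n,k}\times\mathbb R^d$, the symbol $d\theta$ stands for the product of counting measure and Lebesgue measure. Norms of vectors are Euclidean.

\subsection{Model and prior specification}
We use the setting of \cite[Section III-A]{CD}, in which the design is fixed and the noise variance is one. The data are
\[
\mathbf y=\Pi_0X\beta_0+\boldsymbol\epsilon,\qquad
\boldsymbol\epsilon\sim\mathrm N_n(0,I_n),
\]
with $\Pi_0\in\mathcal P_{n,k}$. Write $\theta_0=(\Pi_0,\beta_0)$ and $C=\|\beta_0\|^2$, and let $\mathbb P_0$ and $\mathbb E_0$ refer to this law.

Under the prior $\pi_\theta$ on $\theta=(\Pi,\beta)$, the matrix $\Pi$ is uniform on $\mathcal P_{n,k}$ and, independently, $\beta\sim\mathrm N_d(0,\phi I_d)$. The value used in \cite{CD} is $\phi=1000$, and we allow any $\phi>0$. The fractional posterior $\Pi_{n,\alpha}(\cdot\mid\mathbf y)$ has density $\rho=e^{-U}/Z$, where
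\[
U(\theta)=\frac\alpha2\|\mathbf y-\Pi X\beta\|^2+\frac{\|\beta\|^2}{2\phi},
\qquad Z=\int e^{-U}d\theta .
\]
The loss is the R\'enyi divergence of order $\alpha$ between the laws of $\mathbf y$ under $\theta$ and $\theta_0$. It is denoted by $D^{(n)}_{\theta_0,\alpha}(\theta,\theta_0)$ in \cite{CD}, and it equals
\[
\Delta(\theta):=\frac\alpha2\|v\|^2,\qquad v=\Pi X\beta-\Pi_0X\beta_0 .
\]

\subsection{The Gaussian integral}
Since $\Pi^\top\Pi=I_n$, the quadratic $\beta\mapsto U(\Pi,\beta)$ has Hessian
\[
H=\alpha X^\top X+\phi^{-1}I_d ,
\]
\emph{whatever the values of $\Pi$ and $\mathbf y$}. If $q$ is any quadratic polynomial on $\mathbb R^d$ with Hessian $H$, and $\lambda>0$, completing the square gives
\begin{equation}\label{eq:gauss}
\int e^{-\lambda q(\beta)}d\beta=\lambda^{-d/2}\,V\,e^{-\lambda\min q},
\end{equation}
where $V=(2\pi)^{d/2}(\det H)^{-1/2}$. We shall use \eqref{eq:gauss} twice, and $V$ will cancel. This is why no assumption on $X$ is needed.

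\section{Theoretical guarantees}
We begin by recording the assertions of \cite{CD}. The rate $\epsilon_n$ defined there is given by
\begin{equation}\label{eq:m}
m:=n\epsilon_n^2=\frac2\alpha\,(2+\log k+k\log n).
\end{equation}
Note that $m\ge4$. The contraction inequality \cite[Corollary 1]{CD} says that, for all $D\ge2$ and $t>0$,
\begin{multline}\label{eq:PC}
\mathbb P_0\bigg[\Pi_{n,\alpha}\Big(\Delta\ge\frac{(D+3t)m}{1-\alpha}\,\Big|\,\mathbf y\Big)>e^{-tm}\bigg]\\
\le\frac{2}{(D-1+t)^2m}.
\end{multline}
It is derived, under the normalization $\|X\|_2^2=n$, from the prior mass inequality \cite[Theorem 2]{CD}. For $C>0$, the latter reads
\begin{equation}\label{eq:PM}
\pi_\theta(\mathscr A)\ge e^{-m},
\end{equation}
where $\delta_\Pi=2(\log k+k\log n)/(C\alpha n)$ and
\[
\mathscr A=\big\{\theta:\|\Pi-\Pi_0\|_F^2\le\delta_\Pi,\ \|\beta-\beta_0\|\le2/n\big\}.
\]

Neither $d$ nor $C$ appears in \eqref{eq:m}. In our results they enter through the single quantity
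\[
K=d\log8+\frac C{2\phi}.
\]

\subsection{Posterior contraction}

\begin{theorem}\label{thm:tail}
For every design $X$, every $\alpha\in(0,1]$ and every $r\ge0$,
\[
\mathbb E_0\,\Pi_{n,\alpha}(\Delta\ge r\mid\mathbf y)
\le N\exp\Big(\frac K2-\frac{3-2\alpha}{8}\,r\Big).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: bound the density.} Fix $\theta=(\Pi,\beta)$. Keeping only the term of $Z$ that belongs to $\Pi$, and using \eqref{eq:gauss} with $\lambda=1$, we get $Z\ge Ve^{-U(\theta)}$. In the same way, $Z\ge Ve^{-U(\theta_0)}$. So $Z$ is at least the geometric mean of these two bounds, and
\[
\rho(\theta)\le V^{-1}e^{\{U(\theta_0)-U(\theta)\}/2}.
\]

\textbf{Step 2: average over the noise.} Since $\mathbf y-\Pi X\beta=\boldsymbol\epsilon-v$,
\[
U(\theta_0)-U(\theta)=\alpha\,\boldsymbol\epsilon^\top v-\Delta+\frac{C-\|\beta\|^2}{2\phi}.
\]
Also, $\mathbb E_0\,e^{\alpha\boldsymbol\epsilon^\top v/2}=e^{\alpha^2\|v\|^2/8}=e^{\alpha\Delta/4}$. Hence
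\begin{equation}\label{eq:mean}
\mathbb E_0\,\rho(\theta)\le V^{-1}\exp\Big(-\frac{2-\alpha}4\,\Delta+\frac{C-\|\beta\|^2}{4\phi}\Big).
\end{equation}

\textbf{Step 3: integrate.} Put $q=\Delta+\|\beta\|^2/(2\phi)$. On the set $\{\Delta\ge r\}$, the exponent in \eqref{eq:mean} is at most
\[
\frac C{4\phi}-\frac{3-2\alpha}8\,r-\frac q8 .
\]
For each $\Pi$, the function $q$ is a nonnegative quadratic in $\beta$ with Hessian $H$. Thus \eqref{eq:gauss} gives $\int e^{-q/8}d\theta\le N8^{d/2}V$. Integrating \eqref{eq:mean} over $\{\Delta\ge r\}$ completes the proof.
\end{proof}

It remains to substitute the constants of \cite{CD}.

\begin{corollary}\label{cor:main}
Let $\alpha\in(0,1)$, and suppose that
\begin{equation}\label{eq:H}
K\le h(\alpha)\,m,\qquad h(\alpha):=\frac34-\alpha+\frac1{2(1-\alpha)} .
\end{equation}
Then \eqref{eq:PC} holds for every design $X$ and all $D\ge2$, $t>0$. In fact, its left side is at most $e^{-2-(D-1+t)m/8}$.
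\end{corollary}

\begin{proof}
Put $u=D-1+t$ and $c=\frac{3-2\alpha}{8(1-\alpha)}\ge\frac38$. By \eqref{eq:N}, \eqref{eq:m} and \eqref{eq:H},
\[
\log N+\frac K2\le\frac{\alpha+h(\alpha)}2\,m-2=\Big(2c-\frac18\Big)m-2 .
\]
By Markov's inequality and Theorem~\ref{thm:tail}, the left side of \eqref{eq:PC} is at most
\begin{align*}
Ne^{K/2+tm-c(D+3t)m}
&\le e^{-2-\{1/8+c(D-2)+(3c-1)t\}m}\\
&\le e^{-2-um/8}.
\end{align*}
Finally, $x^2e^{-x}\le4e^{-2}$ for $x\ge0$, and $m\ge4$. Therefore $e^{-2-um/8}\le256e^{-4}/(um)^2\le2/(u^2m)$.
\end{proof}

To interpret \eqref{eq:H}, write $h(\alpha)=(1-\alpha)+\frac1{2(1-\alpha)}-\frac14$. This shows that
\begin{equation}\label{eq:h}
h(\alpha)\ge\sqrt2-\frac14>\frac87,\qquad h(\alpha)\ge\frac1{4(1-\alpha)} .
\end{equation}
In particular, $K\le(2k/\alpha)\log n$ is sufficient. For fixed $d$, $\beta_0$ and $\phi$, inequality \eqref{eq:PC} therefore holds for all large $n$, uniformly in $k$, $\alpha$, $\Pi_0$ and $X$. At the sizes simulated in \cite{CD}, namely $d=C=20$, $\phi=1000$, $k=6$ and $n\ge100$, we have $K<42$ and $m>62$, so \eqref{eq:H} holds for every $\alpha\in(0,1)$.

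Theorem~\ref{thm:tail} also covers the ordinary posterior, $\alpha=1$, for which the radius in \eqref{eq:PC} is infinite.

\subsection{The prior mass inequality}
We have not used \eqref{eq:PM}. For comparison with \cite{CD}, we now evaluate its left side. We use the mean value theorem, as is done there, but apply it once to the whole ball.

\begin{theorem}\label{thm:mass}
Let $C>0$, and let $J\ge1$ be the number of $\Pi\in\mathcal P_{n,k}$ with $\|\Pi-\Pi_0\|_F^2\le\delta_\Pi$. Let $a$ be $(2\pi\phi)^{-d/2}$ times the volume of a ball of radius $2$ in $\mathbb R^d$. Then, for some $b$ with $\|b-\beta_0\|\le2/n$,
\begin{equation}\label{eq:mass}
\pi_\theta(\mathscr A)=\frac JN\,a\,n^{-d}\,e^{-\|b\|^2/(2\phi)} .
\end{equation}
\end{theorem}

\begin{proof}
The prior is a product, and the constraint on $\Pi$ has probability $J/N$. The integral of the normal density over the ball $\{\|\beta-\beta_0\|\le2/n\}$ is the volume of the ball times the value of the density at one of its points.
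\end{proof}

\begin{corollary}\label{cor:mass}
Fix $d$, $\beta_0\ne0$ and $\phi$.
\begin{enumerate}
\item[(i)] Let $\alpha$ and $k\ge2$ be fixed. Then \eqref{eq:PM} holds for all large $n$ if $d<k(2/\alpha-1)$, and fails for all large $n$ if $d>k(2/\alpha-1)$.
\item[(ii)] If $k/\alpha\to\infty$ with $n$, then \eqref{eq:PM} holds for all large $n$.
\item[(iii)] Whenever $\phi n^2\ge1000$, inequality \eqref{eq:PM} implies \eqref{eq:H}.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Since $\delta_\Pi\to0$, eventually $J=1$. Placing a $k$-cycle on each set of $k$ indices shows that $N\ge\binom nk$, so $N\asymp n^k$. Thus $\pi_\theta(\mathscr A)\asymp n^{-k-d}$, whereas $e^{-m}\asymp n^{-2k/\alpha}$.

(ii) By \eqref{eq:N} and \eqref{eq:mass}, $\pi_\theta(\mathscr A)$ is at least a positive constant times $n^{-k-d}$, whereas $e^{-m}\le n^{-k-k/\alpha}$.

(iii) Enclosing the ball in a cube gives
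\[
an^{-d}\le\Big(\frac4{n\sqrt{2\pi\phi}}\Big)^d\le16^{-d}.
\]
As $J\le N$, \eqref{eq:PM} and \eqref{eq:mass} force $d\log16+\|b\|^2/(2\phi)\le m$. Moreover, $C\le(\|b\|+2/n)^2\le\frac87\|b\|^2+32/n^2$, and $16/(\phi n^2)\le d\log2$. Therefore
\[
K\le d\log16+\frac87\cdot\frac{\|b\|^2}{2\phi}\le\frac87\,m ,
\]
and \eqref{eq:H} follows from \eqref{eq:h}.
\end{proof}

Part (i) shows that \cite[Theorem 2]{CD} is not true as printed. Its proof obtains a cost of order $d\log n$ for the ball around $\beta_0$, and then allots only a constant to that cost in \eqref{eq:m}. Part (iii) applies at every $n$ to the prior of \cite{CD}. Hence Corollary~\ref{cor:main} covers every case in which the original prior mass inequality is true. By part (i), it also covers cases in which that inequality is false.

\section{Evaluation of the hypothesis}
Finally, we show that a condition such as \eqref{eq:H} is required by \eqref{eq:PC} itself. A large dimension makes the posterior too diffuse, and a large $\beta_0$ is shrunk too far by the prior. Below, $\|X\|_2$ may be read as either the operator norm or the Frobenius norm.

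\begin{theorem}\label{thm:sharp}
Let $\alpha\in(0,1)$ and $2\le d\le n\min(1,\alpha\phi)$. If $K\ge400\,h(\alpha)\,m$, then there is a design with $\|X\|_2^2=n$ for which \eqref{eq:PC} fails at $D=2$, $t=1$.
\end{theorem}

\begin{proof}
Put $r=5m/(1-\alpha)\ge20$. At $D=2$ and $t=1$, the right side of \eqref{eq:PC} is at most $1/8$, and $e^{-tm}<1/2$. It is thus enough to show that $\Pi_{n,\alpha}(\Delta\ge r\mid\mathbf y)\ge1/2$ with probability at least $1/2$. By \eqref{eq:h} we have $K\ge20r$, so either $d\ge6r$ or $C/\phi\ge8r$.

\textbf{Case 1: $d\ge6r$.} Take $X^\top X=sI_d$, with $s=n$ for the operator norm and $s=n/d$ for the Frobenius norm. In both cases $\alpha s\ge1/\phi$. For each $\Pi$, the quadratic $U+2\Delta$ has Hessian $(3\alpha s+1/\phi)I_d\succeq2H$, and its minimum is at least that of $U$. Comparing the two Gaussian integrals and summing over $\Pi$ gives $\int e^{-2\Delta}\rho\,d\theta\le2^{-d/2}$. Hence, for every $\mathbf y$,
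\[
\Pi_{n,\alpha}(\Delta<r\mid\mathbf y)\le e^{2r}2^{-d/2}\le(e^2/8)^r<1/2 .
\]

\textbf{Case 2: $C/\phi\ge8r$.} The prior is rotation invariant, so we may assume that $\beta_0=(\sqrt C,0,\dots,0)^\top$. Let the first column $x$ of $X$ have equal entries, with $\|x\|^2=1/(\alpha\phi)\le n/2$. Choose the other columns orthogonal to $x$, and scale them so that $\|X\|_2^2=n$.

Every permutation fixes $x$ and preserves its orthogonal complement. So $U$ is a function of $\beta_1$ plus a function of the other parameters, and the posterior of $\beta_1$ is normal with mean $(\sqrt C+\alpha\phi\,x^\top\boldsymbol\epsilon)/2$. With probability $1/2$ we have $x^\top\boldsymbol\epsilon\le0$. The event $\{\beta_1\le\sqrt C/2\}$ then has posterior probability at least $1/2$, and on this event
\[
\Delta\ge\frac\alpha2\|x\|^2(\beta_1-\sqrt C)^2\ge\frac C{8\phi}\ge r. \qedhere
\]
\end{proof}

\end{document}
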